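# The sharp minimax balanced rate of sparse discriminant analysis for high-dimensional and heavy-tailed data

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional medical data often have heavy tails and unequal class sizes. For such data, Huang, Mai and Zeng (2026) studied the elliptically contoured discriminant analysis (EDA) model with $p$ predictors, $s$ of them active. Assuming finite fourth moments, they bounded the excess balanced rate by a multiple of $(s^4\log p/n)^{1/6}$. We remove the moment condition and obtain the optimal order $s\log(p/s)/m$, where $m$ is the size of the smallest class. We then determine the leading constant for any fixed number of classes. It is the largest eigenvalue of a product of two explicit matrices, one describing the class boundaries and the other the class sizes and the inverse second moment of the radius. An aggregation rule attains this constant for every well-conditioned scatter matrix. A group-Lasso rule attains it up to the reciprocal of the smallest eigenvalue of the correlation matrix. A matching lower bound holds for all classifiers when $s\to\infty$. For some heavy-tailed laws, a rare class can be learned at a strictly faster rate than is possible under normality.

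**Keywords:** discriminant analysis, heavy-tailedness, high-dimensional classification, imbalanced data, sharp minimax constant

## 1 Introduction

A diagnostic study based on gene expression may record thousands of variables on a few hundred patients. The measurements are often far from normal, and the disease of interest may account for a small part of the sample. It is therefore useful to know how the best achievable accuracy depends on the tails and on the size of each class.

Huang, Mai and Zeng (2026) addressed both features through the EDA model and the balanced rate, which averages the class-wise error rates. Their classifier, SODA, truncates the predictors, estimates a discriminant subspace by the group Lasso, and classifies the projected data. Their Theorem 2 assumes finite fourth moments, $s^2\log p\lesssim n$, and $\log p\ge n^a$ for some $0<a<1$. It bounds the excess balanced rate by a multiple of $(s^4\log p/n)^{1/6}$ with probability at least $1-C\exp(-C'n^a)$.

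In this paper, we replace that bound by
$$
\{\Lambda+o(1)\}\,\frac{s\log(p/s)}{m},
$$
with an explicit $\Lambda$ and no moment condition. When $s\to\infty$, no classifier has a smaller constant, even if it knows the radial law. The procedure uses the fact that, in high dimensions, the norm of an observation reveals its noise level. Weighting by the inverse squared norm then extracts more information from the precise observations.

Several works are close to ours. Under normality, Cai and Zhang (2019) found the minimax order $s\log p/n$, with unspecified constants. Bing et al. (2024) bounded the excess risk for many normal classes of comparable sizes. For two elliptical classes of comparable sizes and bounded separation, Zhuang and Feng (2025) used spatial signs to obtain the order $s(\log p/n)^{1/2}$, under conditions on the inverse radius; see also Feng (2026). Sharp constants are known for sparse normal means (Donoho et al., 1992) and for regression with isotropic normal design (Su and Candès, 2016; Guo et al., 2024). We know of no published sharp constant for sparse multiclass or elliptical discriminant analysis.

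We also borrow several ideas. Inverse-norm weighting comes from high-dimensional location testing (Feng et al., 2021). Second-order expansions of error rates are classical in fixed dimension (Okamoto, 1963; Efron, 1975), and pairwise boundary faces appear in the multiclass analysis of Setoudehtazang and McLachlan (2026). Our convex objective is a reweighted form of that of Mai et al. (2019), with the penalty level studied by Bellec (2018). The aggregation step adapts the Prod algorithm (Cesa-Bianchi et al., 2007), with averaging as in Yang and Barron (1999) and a martingale argument in the spirit of Wintenberger (2017).

## 2 Background

### 2.1 Notations

For a matrix $A$, let $A_j$ be its $j$th row, written as a column. We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $\|A\|_{2,1}=\sum_j\|A_j\|_2$, and $\langle A,A'\rangle=\mathrm{tr}(A^\top A')$. Extreme eigenvalues are $\varphi_{\min}$ and $\varphi_{\max}$.

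The number of classes $K\ge2$ is fixed, and $d=K-1$. Let $e_1=0\in\mathbb R^d$, let $e_2,\dots,e_K$ be the standard basis of $\mathbb R^d$, and let $\mathbf 1$ be the vector of ones. The density of $N(0,\sigma^2I_d)$ is $\phi_\sigma$. Positive constants $c$ and $C$ may change from line to line.

### 2.2 EC distribution

We write an elliptically contoured (EC) vector as $X=\mu+\sigma\Sigma^{1/2}U$. Here $U$ is uniform on the sphere of radius $\sqrt p$, the radial variable $\sigma>0$ is independent of $U$ with law $F_p$, and $\mathrm{tr}\,\Sigma=p$. We assume that $X$ has a density proportional to $g\{(x-\mu)^\top\Sigma^{-1}(x-\mu)\}$ with $g$ nonincreasing.

An example is the normal scale mixture $\mu+\sigma\Sigma^{1/2}Z$, where $Z\sim N(0,I_p)$ and $\sigma\sim F$. Its radial variable is $\sigma\|Z\|_2/\sqrt p$, so $F_p$ converges weakly to $F$. For a law $F$ on $(0,\infty)$, define the *radial information*
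$$
\mathcal I=\int\sigma^{-2}\,dF(\sigma)\in(0,\infty],
$$
with the convention $1/\infty=0$.

## 3 Probabilistic Model And Geometry Of The Balanced Rate

The EDA model is
$$
X\mid(Y=k)\ \sim\ \mu_k+\sigma\Sigma^{1/2}U,\qquad k=1,\dots,K. \tag{1}
$$
We condition on the training labels, so that class $k$ supplies $n_k$ independent observations. Put $n=\sum_kn_k$ and $m=\min_kn_k$.

The balanced rate of a rule $\delta$ is $R(\delta)=K^{-1}\sum_k\Pr\{\delta(X)\ne k\mid Y=k\}$. For an estimated rule it is computed given the training data. Its minimum $R^*$ is attained by choosing the class with the largest density. Since $g$ is nonincreasing, we may choose the nearest $\mu_k$ in Mahalanobis distance. Define
$$
M=(\mu_2-\mu_1,\dots,\mu_K-\mu_1),\quad B=\Sigma^{-1}M,\quad G=M^\top B,\quad \Pi=MG^{-1}M^\top,
$$
and note that $0\preceq\Pi\preceq\Sigma$. For a constant $C_0\ge2$, we assume the following.

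- **(C1)** The eigenvalues of $\Sigma$ and $G$ lie in $[1/C_0,C_0]$, and $\max_k\|\mu_k\|_2\le2C_0$.
- **(C2)** The set $\mathcal A$ of nonzero rows of $B$ has at most $s$ elements.
- **(C3)** $\Pr(1/C_0\le\sigma\le C_0)\ge1/C_0$.
- **(C4)** $m\le p$ and $s\le p^{1-1/C_0}$.

The bound on $\mu_k$ follows from the eigenvalue bounds when the predictors are centered, as in Huang et al. (2026). Write
$$
\rho^2=s\log(p/s)/m.
$$
The *asymptotic regime* is a sequence of problems satisfying (C1)–(C4) in which $m\to\infty$, $\rho\to0$, and $F_p$ converges weakly to a law $F$ on $(0,\infty)$. The ratios $n_k/m$ are unrestricted.

Two $d\times d$ matrices determine the sharp constant. Let $\nu_k=G^{1/2}e_k$ and $\Delta_{kl}=\|\nu_k-\nu_l\|_2$. Let $\mathcal F_{kl}$ be the common face of the Voronoi cells of $\nu_k$ and $\nu_l$ in $\mathbb R^d$. The *boundary matrix* is
$$
L=\frac1K\sum_{k<l}\frac{f_{kl}}{\Delta_{kl}}(e_k-e_l)(e_k-e_l)^\top,\qquad
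f_{kl}=\int\!\!\int_{\mathcal F_{kl}}\phi_\sigma(y-\nu_k)\,dy\,dF(\sigma). \tag{2}
$$
The inner integral is a surface integral, or a point evaluation if $d=1$. The $\nu_k$ are affinely independent, so every $f_{kl}$ is positive and $L\succ0$. The *noise matrix* and the constant are
$$
V=\frac m{\mathcal I}\Big\{\mathrm{diag}\Big(\frac1{n_2},\dots,\frac1{n_K}\Big)+\frac{\mathbf 1\mathbf 1^\top}{n_1}\Big\}+\frac mnG,\qquad
\Lambda=\varphi_{\max}(L^{1/2}VL^{1/2}). \tag{3}
$$

The next lemma shows that $L$ measures the cost of projecting onto a slightly wrong subspace.

**Lemma 1:** Assume (C1). Let $A=B+H$, let $\Phi$ be symmetric, and suppose that $\max_k\|\theta_k-A^\top\mu_k\|_2+\|\Phi-A^\top\Sigma A\|\le\zeta$. Let
$$
\delta(x)=\operatorname*{argmin}_k\,(A^\top x-\theta_k)^\top\Phi^{-1}(A^\top x-\theta_k).
$$
There are constants $c,C$, depending only on $(K,C_0)$, such that for $p\ge C$ and $\|H\|_F+\zeta\le c$,
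$$
\Big|R(\delta)-R^*-\tfrac12\mathrm{tr}\{L_pH^\top(\Sigma-\Pi)H\}\Big|\le C(\|H\|_F^3+\zeta^2).
$$
The symmetric matrix $L_p$ depends only on $(p,F_p,G)$, and $\|L_p\|\le C$. In the asymptotic regime, $L_p-L\to0$ uniformly in $G$.

Since (C3) gives $\mathcal I\ge C_0^{-3}$, the quantities $\|L\|$, $\|V\|$ and $\Lambda$ are all bounded in terms of $(K,C_0)$.

## 4 Radially Weighted Discriminant Analysis

### 4.1 Main procedure

Fix an integer $b\ge2$. Form $T=\lfloor m/b\rfloor$ disjoint batches, each with $b_k=\min(\lfloor n_k/T\rfloor,b^2)$ observations from class $k$. Put $b_+=\sum_kb_k$. Within a batch, compute
$$
w_i=\frac1{1/b+\|X_i\|_2^2/p},\quad W_k=\sum_{Y_i=k}w_i,\quad \bar X_k=\frac1{W_k}\sum_{Y_i=k}w_iX_i,\quad \chi=\min(1,W_1,\dots,W_K),
$$
$$
S=\frac1{b_+}\sum_iw_i(X_i-\bar X_{Y_i})(X_i-\bar X_{Y_i})^\top,\qquad D=\chi\,(\bar X_2-\bar X_1,\dots,\bar X_K-\bar X_1).
$$
The factor $\chi$ protects against a batch in which some class has only outlying observations.

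**Lemma 2:** Assume (C1) and (C3), and let $p$ be large enough. There are $c_1,c_2\in[c,1]$ for which the following hold, with $c,C$ depending only on $(K,C_0,b)$. Put $B_*=(c_2/c_1)B$ and $\Xi=SB_*-D$.

1. For unit vectors $u$ and $v$, the variables $u^\top Sv$ and $\chi u^\top(\bar X_k-\mu_k)$ have sub-exponential norm at most $C$.
2. $\|\mathrm ES-c_1\Sigma\|+\|\mathrm ED-c_2M\|+\|\mathrm E\chi(\bar X_k-\mu_k)\|_2+|\mathrm E\chi-c_2|\le Cp^{-1/2}$.
3. In the asymptotic regime, there are numbers $\epsilon_b$, tending to $0$ as $b\to\infty$, such that for each $b$, all large $m$, and all $H\in\mathbb R^{p\times d}$,
$$
b\,\mathrm E\langle\Xi,H\rangle^2\le\mathrm{tr}\{H^\top(\Sigma+\Pi)H(V+\epsilon_bI_d)\},
$$
$$
|1-c_1|+|1-c_2|+\max_k\big|b\,\mathrm E(\chi^2/W_k)-m/(n_k\mathcal I)\big|\le\epsilon_b.
$$

Fix $0<\alpha\le1/4$ and split the batches into three folds. Folds 1 and 3 contain $\lfloor\alpha T\rfloor$ batches each, and fold 2 contains the other $T_2$. For a fold with $T'$ batches, let $\bar S$ and $\bar D$ be the averages of $S$ and $D$. For a $d\times d$ matrix $\Gamma\succ0$, define
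$$
\widehat B(\Gamma)\in\operatorname*{argmin}_{A\in\mathbb R^{p\times d}}\ \tfrac12\mathrm{tr}(A^\top\bar SA\Gamma^{-1})-\mathrm{tr}(A^\top\bar D\Gamma^{-1})+\lambda\sum_{j=1}^p\bar S_{jj}^{1/2}\|\Gamma^{-1/2}A_j\|_2, \tag{4}
$$
where $\lambda^2=2\log(p/s)/(bT')$.

**Pilot estimation.** On fold 1, compute $\widetilde B=\widehat B(C_1I_d)$ for a large constant $C_1$. Let $\widehat\tau_k$ be the average of $b\chi^2/W_k$ over this fold, and set
$$
\widehat V=\mathrm{diag}(\widehat\tau_2,\dots,\widehat\tau_K)+\widehat\tau_1\mathbf 1\mathbf 1^\top+(m/n)\widetilde B^\top\bar S\widetilde B+\alpha I_d.
$$

**Subspace estimation.** On fold 2 we consider two estimators. The convex one is $\widehat B_{\rm gl}=\widehat B(\widehat V)$.

For the second, put $\bar\rho=\rho\log(1/\rho)$. For each set of $s$ rows, consider the matrices supported on those rows and within Frobenius distance $\bar\rho$ of $\widetilde B$, and take a maximal $(s/m)^{1/2}$-separated subset. Let $\mathcal N$ be the union of these subsets. With $\psi(x)=\max(1+x,1/2)$ and $\pi_1\equiv1$, pass through the batches $(S_t,D_t)$, $t=1,\dots,T_2$, and set
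$$
B_t=\frac{\sum_{A\in\mathcal N}\pi_t(A)A}{\sum_{A\in\mathcal N}\pi_t(A)},\quad
r_t(A)=b\langle S_tB_t-D_t,(B_t-A)\widehat V^{-1}\rangle,\quad
\pi_{t+1}(A)=\pi_t(A)\psi\{r_t(A)\}. \tag{5}
$$
The aggregated estimator is $\widehat B_{\rm ag}=T_2^{-1}\sum_tB_t$.

**Prediction.** On fold 3, compute $\bar S$ and $\widehat\mu_k=\sum_t\chi_t\bar X_{k,t}/\sum_t\chi_t$. As in SODA, we classify after projecting. For an estimator $\widehat B$, the rule is
$$
\widehat\delta(x)=\operatorname*{argmin}_k\,(x-\widehat\mu_k)^\top\widehat B(\widehat B^\top\bar S\widehat B)^{-1}\widehat B^\top(x-\widehat\mu_k). \tag{6}
$$
We write $\widetilde\delta$, $\widehat\delta_{\rm gl}$ and $\widehat\delta_{\rm ag}$ for the rules based on the three estimators. If any step is undefined, the rule returns class 1.

### 4.2 Tuning parameter selection

The procedure uses the sparsity bound $s$ and three constants, chosen in this order: $\alpha$ small, $b$ large, and $C_1$ large. It never evaluates $g$, $F$ or $\mathcal I$. For the sharp constant, the required size of $b$ depends on $F$.

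Centering need not be known in advance. The proofs use the bound on $\mu_k$ only through $\|\mu_k\|_2^2\le p/b$. By (C1) and (C3), each coordinate of $X-\mu_1$ in class 1 is symmetric and falls in $(0,(4b)^{-1/2}]$ with probability at least $c$. By Hoeffding's inequality, the coordinatewise median of $\lfloor\alpha m\rfloor$ held-out observations is within $(4b)^{-1/2}$ of $\mu_1$ in every coordinate, with probability at least $1-2pe^{-cm}$. For large $p$, subtracting it gives the required bound.

## 5 Theory

The first result gives the order of the excess balanced rate. It needs only one convex program.

**Theorem 1:** Assume (C1)–(C4). Take $b=2$, $\alpha=1/4$, and $C_1$ large enough in terms of $(K,C_0)$. There are $c,C>0$, depending only on $(K,C_0,C_1)$, such that with probability at least $1-Cp^{-c}$,
$$
0\le R(\widetilde\delta)-R^*\le C\,\frac{s\log(p/s)}m.
$$

To compare this with Theorem 2 of Huang et al. (2026), let the class probabilities be bounded below. Then $m\asymp n$ outside an event of exponentially small probability. Their growth conditions imply (C4) for large $n$, and $p^{-c}\le\exp(-cn^a)$ in their regime. Bounded fourth moments and within-class variances bounded below imply (C3), by the Paley–Zygmund and Markov inequalities. Thus $(s^4\log p/n)^{1/6}$ becomes $s\log p/n$, and consistency requires $s\log p=o(n)$ instead of $s^4\log p=o(n)$. Condition (C1) takes the place of the regularity conditions in their supplement, with which we make no term-by-term comparison.

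Our main result gives the leading constant. Let $\kappa$ be the smallest eigenvalue of the correlation matrix associated with $\Sigma$.

**Theorem 2:** Consider the asymptotic regime, and let $\epsilon>0$. Fix $\alpha$ small enough, then $b$ large enough, and then $C_1$ large enough. For all large $m$, uniformly over the parameters satisfying (C1) and (C2), with probability at least $1-Cp^{-c}$,
$$
R(\widehat\delta_{\rm ag})-R^*\le(\Lambda+\epsilon)\frac{s\log(p/s)}m,\qquad
R(\widehat\delta_{\rm gl})-R^*\le\Big(\frac\Lambda\kappa+\epsilon\Big)\frac{s\log(p/s)}m.
$$

For the converse, fix a law $F$ on $(0,\infty)$ and a matrix $G\succ0$, and take $C_0$ large enough in terms of them. Let $\mathcal P$ consist of the normal scale mixture models with mixing law $F$ and this matrix $G$ that satisfy (C1) and (C2).

**Theorem 3:** Assume (C4), $s\ge K$, $m\to\infty$ and $\rho\to0$. For every $\epsilon>0$,
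$$
\inf_{\widehat\delta}\sup_{\mathcal P}\Pr\Big\{R(\widehat\delta)-R^*>(1-\epsilon)\Lambda\frac{(s-d)\log(p/s)}m\Big\}\to1.
$$
The infimum is over all classifiers, linear or not, and they may depend on $F$ and $G$. The conclusion persists under the further restrictions $\sum_kn_k\mu_k=0$ and $\|\Sigma-I_p\|\le C\rho$, for a suitable constant $C$.

**Corollary 1:** In the setting of Theorem 3, suppose that $s\to\infty$, and that either $\mathcal I<\infty$ or $n/m$ is bounded. Then
$$
\inf_{\widehat\delta}\sup_{\mathcal P}\Pr\Big\{R(\widehat\delta)-R^*>x\,\Lambda\frac{s\log(p/s)}m\Big\}\to
\begin{cases}1,&x<1,\\0,&x>1.\end{cases}
$$

According to Corollary 1, $\Lambda$ is the exact minimax constant. The least favorable models have $\kappa\to1$, so the convex rule is also sharp when the correlation matrix is close to the identity.

## 6 Examples

### 6.1 Balanced data

Let all $n_k$ be equal and all $\Delta_{kl}=\Delta$. Then $G=\Delta^2(I_d+\mathbf 1\mathbf 1^\top)/2$ and $L=(f_{12}/\Delta)(I_d+\mathbf 1\mathbf 1^\top)^{-1}$. Hence
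$$
\Lambda=\frac{f_{12}}\Delta\Big(\frac1{\mathcal I}+\frac{\Delta^2}{2K}\Big).
$$
For the multivariate $t$ distribution with $\nu$ degrees of freedom, $\sigma^{-2}\sim\chi^2_\nu/\nu$, so $\mathcal I=1$ for every $\nu>0$. Even for Cauchy data, the noise matrix equals that of normal data with the same scatter matrix.

### 6.2 Imbalanced data

Let $K=2$ and $G=\Delta^2$, and let $f$ be the density of $\sigma Z_1$ with $\sigma\sim F$. Then
$$
\frac\Lambda m=\frac{f(\Delta/2)}{2\Delta}\Big\{\frac1{\mathcal I}\Big(\frac1{n_1}+\frac1{n_2}\Big)+\frac{\Delta^2}n\Big\}.
$$
Class $k$ thus has effective size $n_k\mathcal I$. For the multivariate Laplace law in which $\sigma^2$ is exponential, $\mathcal I=\infty$, and this expression does not depend on the class proportions. If also $m/n\to0$, then $\Lambda\to0$. Theorem 2 then bounds the excess of the convex rule by $\epsilon s\log(p/s)/m$ for any $\epsilon>0$. By Theorem 3, no classifier can do this for normal data.

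## 7 Discussion

We have determined the first-order minimax excess balanced rate in the sparse EDA model, without moment conditions. The results are theoretical, and we have not studied the batching scheme numerically. The aggregation rule enumerates supports, and we do not know whether a polynomial-time rule can remove the factor $1/\kappa$. For bounded $s$, the upper and lower bounds differ by the factor $s/(s-d)$. When $\mathcal I=\infty$ and $m/n\to0$, the exact order of the faster rate remains to be found.

## Supplementary materials

In Sections S.2–S.5, constants may depend on $K$, $C_0$, the tuning constants, and any small numbers fixed in the argument. "With high probability" means with probability at least $1-Cp^{-c}$. We may assume that $p$ is large and $\rho$ is small, since otherwise Theorem 1 is trivial. Then $m$ is large as well. By (C4), $\log(p/s)\ge C_0^{-1}\log p$ and $p^{-1/2}\le(s/m)^{1/2}\le C\rho/\sqrt{\log p}$.

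### S.1 Proof of Lemma 1

*Step 1: smoothness.* Put $N=\Sigma^{-1/2}M$ and $y=\Sigma^{-1/2}(x-\mu_1)$. In class $k$, $y=Ne_k+\sigma U$. Consider rules of the form $\operatorname{argmax}_ke_k^\top(\Theta^\top y+t)$. The optimal rule has $\Theta=N$ and $t=t^*$, where $e_k^\top t^*=-e_k^\top Ge_k/2$. Write $\Theta=N(I+E)+J$ with $N^\top J=0$, and set $\vartheta=(E,t-t^*)$ and $\Omega=J^\top J$.

Given $\sigma$, the vector $\Theta^\top y+t$ in class $k$ has the law of $z_k+\sigma\Psi^{1/2}(U_1,\dots,U_d)^\top$, where
$$
z_k=(I+E)^\top Ge_k+t,\qquad\Psi=(I+E)^\top G(I+E)+\Omega.
$$
The vector $(U_1,\dots,U_d)$ has density $h_p(x)\propto(1-\|x\|_2^2/p)_+^{(p-d-2)/2}$. For large $p$, this density and its first two derivatives are bounded by $Ce^{-\|x\|_2^2/8}$. They converge pointwise to their standard normal counterparts.

Let $\mathcal C_k=\{z:e_k^\top z=\max_le_l^\top z\}$. The balanced rate is $\int\mathcal R_{p,\sigma}(\vartheta,\Omega)\,dF_p(\sigma)$, where
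$$
\mathcal R_{p,\sigma}(\vartheta,\Omega)=\frac1K\sum_k\int_{z\notin\mathcal C_k}\sigma^{-d}|\Psi|^{-1/2}h_p\{\Psi^{-1/2}(z-z_k)/\sigma\}\,dz.
$$
At $(\vartheta,\Omega)=0$ we have $(e_k-e_l)^\top z_k=\Delta_{kl}^2/2$. So in a fixed neighborhood of $0$, the point $z_k$ is at distance at least $c$ from the complement of $\mathcal C_k$. Differentiating under the integral bounds the first two derivatives of $\mathcal R_{p,\sigma}$ there by
$$
C(1+\sigma^{-2})\int_{\|x\|_2\ge c/\sigma}(1+\|x\|_2)^2e^{-\|x\|_2^2/8}\,dx\le C,
$$
uniformly in $\sigma>0$. The gradient of the balanced rate in $\vartheta$ vanishes at $0$, by optimality. With $L_p=2\int\nabla_\Omega\mathcal R_{p,\sigma}(0)\,dF_p$, Taylor's theorem gives
$$
R-R^*=\tfrac12\mathrm{tr}(L_p\Omega)+O(\|\vartheta\|^2+\|\Omega\|^2). \tag{S.1}
$$

*Step 2: the projected rule.* Let $H_\perp$ be the component of $\Sigma^{1/2}H$ orthogonal to $\mathrm{span}(N)$. Then $H_\perp^\top H_\perp=H^\top(\Sigma-\Pi)H$. Moreover, $\Sigma^{1/2}A$ has the same span as $N+J_0$ for some $J_0=H_\perp\{I+O(\|H\|_F)\}$. Let $P$ be the projection onto this span. If $\zeta=0$, the rule has
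$$
\Theta=PN=(N+J_0)(G+J_0^\top J_0)^{-1}G,\qquad e_k^\top t=-e_k^\top N^\top PNe_k/2.
$$
Errors of size $\zeta$ multiply $\Theta$ on the right by $I+O(\zeta)$ and shift $t$ by $O(\zeta)$. Hence
$$
\vartheta=O(\|H\|_F^2+\zeta),\qquad\Omega=H_\perp^\top H_\perp+O\{\|H\|_F^2(\|H\|_F+\zeta)\}.
$$
Substituting in (S.1) proves the expansion.

*Step 3: the limit.* Define $\mathcal R_{\infty,\sigma}$ with the normal density in place of $h_p$. By dominated convergence, $\nabla_\Omega\mathcal R_{p,\sigma}(0)\to\nabla_\Omega\mathcal R_{\infty,\sigma}(0)$ uniformly in $(\sigma,G)$. The limit is bounded and jointly continuous, and $G$ ranges over a compact set. So $L_p-2\int\nabla_\Omega\mathcal R_{\infty,\sigma}(0)\,dF\to0$ uniformly in $G$.

For $u\in\mathbb R^d$, let $r(u)$ be the balanced rate of $\operatorname{argmin}_k\{\|y-\nu_k\|_2^2/2-e_k^\top u\}$ under the densities $f_k=\phi_\sigma(\cdot-\nu_k)$ on $\mathbb R^d$. For fixed $\sigma$, the function $r$ is smooth with bounded derivatives. Normality gives $\mathcal R_{\infty,\sigma}(0,\Omega)=\mathrm E\,r(\sigma\Omega^{1/2}Z')$ with $Z'\sim N(0,I_d)$. Therefore $2\nabla_\Omega\mathcal R_{\infty,\sigma}(0)=\sigma^2\nabla^2r(0)$.

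Put $u_{kl}=(e_k-e_l)^\top u$. Along the path $x\mapsto xu$, the interface $\mathcal F_{kl}(x)$ moves into cell $l$ with normal speed $u_{kl}/\Delta_{kl}$. On this interface, $f_l=f_k\exp(xu_{kl}/\sigma^2)$. Hence
$$
\frac{d}{dx}r(xu)=\frac1K\sum_{k<l}\frac{u_{kl}}{\Delta_{kl}}\big(e^{xu_{kl}/\sigma^2}-1\big)\int_{\mathcal F_{kl}(x)}f_k.
$$
Dividing by $x$ and letting $x\to0$ gives $\sigma^2u^\top\nabla^2r(0)u=K^{-1}\sum_{k<l}u_{kl}^2\Delta_{kl}^{-1}\int_{\mathcal F_{kl}}f_k$. Integration against $F$ yields (2). ∎

### S.2 Proof of Lemma 2

*Step 1: a normal coupling.* Write $U_i=\sqrt pZ_i/\|Z_i\|_2$, with $Z_i$ standard normal and independent of the radial variables. For $Y_i=k$, put
$$
a_k=1/b+\|\mu_k\|_2^2/p\in[1/b,2/b],\qquad w_i^\circ=(a_k+\sigma_i^2)^{-1}.
$$
Condition (C1) gives $1/(2b)+\sigma_i^2/(4C_0)\le1/w_i\le3/b+2C_0\sigma_i^2$, so $c\le w_i^\circ/w_i\le C$. Also,
$$
w_i^\circ/w_i-1=w_i^\circ\{2\sigma_i\mu_k^\top\Sigma^{1/2}U_i/p+\sigma_i^2(U_i^\top\Sigma U_i/p-1)\}.
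$$
Both $w_i^\circ\sigma_i$ and $w_i^\circ\sigma_i^2$ are bounded, and unit linear forms of $U_i$ are uniformly sub-Gaussian. Since $\|Z_i\|_2$ is independent of $U_i$ and $\mathrm{tr}\,\Sigma=p$, for each fixed $q\ge1$,
$$
\|U_i^\top\Sigma U_i-p\|_{L^q}\le\|Z_i^\top(\Sigma-I)Z_i\|_{L^q}\le C\sqrt p.
$$
Consequently $\|\log(w_i/w_i^\circ)\|_{L^q}\le Cp^{-1/2}$.

Let $y_i=w_i^{1/2}(X_i-\mu_k)$ and $y_i^\circ=(w_i^\circ)^{1/2}\sigma_i\Sigma^{1/2}Z_i$. For unit $u$, both $u^\top y_i$ and $u^\top y_i^\circ$ have bounded sub-Gaussian norms. Their difference has $L^q$ norm at most $Cp^{-1/2}$. We have
$$
S=b_+^{-1}\sum_{i,j}P_{ij}y_iy_j^\top,\qquad\chi(\bar X_k-\mu_k)=\sum_{Y_i=k}\frac{\chi w_i^{1/2}}{W_k}y_i.
$$
Here $P$ is a block-diagonal projection of rank $b_+-K$, with $P_{ij}=1\{i=j\}-(w_iw_j)^{1/2}/W_k$ in block $k$.

The quantities $(w_iw_j)^{1/2}/W_k$, $\chi$, $\chi w_i^{1/2}/W_k$ and $\chi^2/W_k$ lie in $(0,1]$. This proves part 1. Their logarithms are Lipschitz functions of $(\log w_i)$, so the quantities themselves are too.

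Mark by $\circ$ the statistics obtained from $(w_i^\circ,y_i^\circ)$. By Hölder's inequality, each of $u^\top Sv$, $\chi u^\top(\bar X_k-\mu_k)$, $\chi$ and $\chi^2/W_k$ is within $Cp^{-1/2}$ of its marked version in $L^2$.

*Step 2: moments.* Let $q_i=w_i^\circ\sigma_i^2\in(0,1)$ and $Q_{ij}=(q_iq_j)^{1/2}P^\circ_{ij}$. Then $0\preceq Q\preceq I$ and
$$
S^\circ=b_+^{-1}\sum_{i,j}Q_{ij}\Sigma^{1/2}Z_iZ_j^\top\Sigma^{1/2}.
$$
Set $c_1=\mathrm E\,\mathrm{tr}Q/b_+$ and $c_2=\mathrm E\chi^\circ$. Both are at least $c$, as is seen on the event that all $\sigma_i$ in the batch lie in $[1/C_0,C_0]$. Since $\mathrm ES^\circ=c_1\Sigma$ and the marked linear terms are centered, part 2 follows.

Given the radial variables, $\langle\Xi^\circ,H\rangle$ is the sum of a constant, a linear form in the $Z_i$, and a centered quadratic form. These three terms are orthogonal. Put $A=\Sigma^{1/2}HN^\top$ with $N=\Sigma^{-1/2}M$. The quadratic form has conditional variance
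$$
(c_2/c_1)^2b_+^{-2}\,\mathrm{tr}(Q^2)\{\|A\|_F^2+\mathrm{tr}(A^2)\}.
$$
We have $\mathrm{tr}(Q^2)\le b_+$ and $\|A\|_F^2=\mathrm{tr}(H^\top\Sigma HG)$. If $P_N$ projects onto $\mathrm{span}(N)$, then $A=AP_N$, and so $\mathrm{tr}(A^2)\le\|P_NA\|_F^2=\mathrm{tr}(H^\top\Pi HG)$.

The linear terms from different classes are conditionally independent. That of class $k$ has covariance at most $\{(\chi^\circ)^2/W_k^\circ\}\Sigma$. With $\tau_k=b\,\mathrm E\{(\chi^\circ)^2/W_k^\circ\}$, we obtain
$$
\begin{aligned}
b\,\mathrm E\langle\Xi^\circ,H\rangle^2\le{}&\frac{c_2^2b}{c_1^2b_+}\mathrm{tr}\{H^\top(\Sigma+\Pi)HG\}+\mathrm{tr}\big[H^\top\Sigma H\{\mathrm{diag}(\tau_2,\dots,\tau_K)+\tau_1\mathbf 1\mathbf 1^\top\}\big]\\
&+b\,\mathrm{Var}\Big(\frac{c_2\,\mathrm{tr}Q}{c_1b_+}-\chi^\circ\Big)\langle M,H\rangle^2.
\end{aligned} \tag{S.2}
$$

*Step 3: limits.* The definition of $b_k$ shows that $|b/b_k-m/n_k|$ and $|b/b_+-m/n|$ are at most $2/b+b/m$.

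First let $m\to\infty$ with $b$ fixed. The coupling errors vanish. The remaining expectations involve bounded, jointly continuous functions of the $a_k$ and of at most $Kb^2$ radial variables. We may therefore evaluate them under $F$, with vanishing error.

Now let $b\to\infty$. Then $q_i\to1$ in $L^2$, and $|\mathrm{tr}Q-\sum_iq_i|\le K$. So $c_1\to1$ and $b\,\mathrm{Var}(\mathrm{tr}Q/b_+)\to0$. By (C3) and Chernoff's bound, $\Pr(W_k^\circ<c'b_k)\le e^{-c'b_k}$, with $c'$ depending only on $C_0$. So $c_2\to1$ and $b\,\mathrm{Var}(\chi^\circ)\to0$.

For any fixed $a>0$, the average $W_k^\circ/b_k$ eventually lies between the averages of $(a+\sigma_i^2)^{-1}$ and of $\sigma_i^{-2}$. Hence it tends to $\mathcal I$ in probability. The variable $b_k(\chi^\circ)^2/W_k^\circ$ never exceeds $b_k$, and it exceeds $1/c'$ with probability at most $e^{-c'b_k}$. Its mean therefore tends to $1/\mathcal I$. Inserting these limits in (S.2) proves part 3. ∎

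### S.3 The group-Lasso estimator

We use the following form of Bernstein's inequality. Suppose that $\xi$ is centered, with sub-exponential norm at most $C$ and variance at most $v$, where $v\ge c$. Then $\mathrm Ee^{t\xi}\le\exp(vt^2/2+C|t|^3)$ for $|t|\le c$. The mean $\bar\xi$ of $T'$ independent copies thus satisfies
$$
\Pr(\bar\xi>x)\le\exp\{-T'x^2(1-Cx)/(2v)\},\qquad0\le x\le c. \tag{S.3}
$$

**Lemma S.1:** Assume (C1)–(C4). Let $\Gamma$ be nonrandom with eigenvalues in $[c,C]$. Suppose that, for a fixed $\gamma\in(0,1)$ and all $H$,
$$
b\,\mathrm E\langle\Xi,H\rangle^2\le(1-\gamma)c_1\mathrm{tr}\{H^\top(\Sigma+\Pi)H\Gamma\}. \tag{S.4}
$$
For small $\rho$, with high probability, problem (4) has a solution, and every solution $\widehat B$ satisfies
$$
\|\Sigma^{1/2}(\widehat B-B_*)\Gamma^{-1/2}\|_F^2\le(1+\alpha)\frac{\lambda^2s}{c_1\kappa},\qquad\|\widehat B^\top\bar S\widehat B-(c_2^2/c_1)G\|\le C\rho.
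$$

*Proof.* Apply (S.3) and Lemma 2 over $1/4$-nets of the unit spheres on all supports of size $s$. There are at most $\binom ps^29^{2s}$ pairs of net points. With high probability, $|u^\top(\bar S-c_1\Sigma)v|\le C\rho$ for all $s$-sparse unit vectors $u,v$. Splitting an arbitrary $u$ into blocks of $s$ coordinates, in decreasing order of magnitude, gives
$$
|u^\top(\bar S-c_1\Sigma)u|\le C\rho(\|u\|_2+\|u\|_1/\sqrt s)^2. \tag{S.5}
$$
Fix a small $\eta\le\gamma/24$ and let $\lambda_j=\lambda(c_1\Sigma_{jj})^{1/2}$. By (S.5), each weight $\lambda\bar S_{jj}^{1/2}$ is within $\eta\lambda_j/2$ of $\lambda_j$.

Let $E=(\bar SB_*-\bar D)\Gamma^{-1/2}$. For unit $v$, the variable $v^\top E_j$ is an average of sub-exponential variables with mean $O(p^{-1/2})$. By (S.4), their variance is at most $(1-\gamma)c_1(\Sigma_{jj}+\Pi_{jj})/b$. For every $j$, (S.3) yields
$$
\Pr(\|E_j\|_2>\eta\lambda_j)\le Cp^{-c},\qquad\Pr(\|E_j\|_2>C\lambda)\le Cp^{-2}.
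$$
Since $\mathrm{tr}\,\Pi\le dC_0$, all but $C$ indices satisfy $\Pi_{jj}\le\gamma\Sigma_{jj}/2$. For these indices, apply (S.3) with $x=(1-3\eta)\lambda_j$ over an $\eta$-net of the sphere in $\mathbb R^d$. Because $(1-3\eta)^2/(1-\gamma/2)>1$, this gives
$$
\Pr\{\|E_j\|_2>(1-\eta)\lambda_j\}\le C(s/p)^{1+c}.
$$

Call $j$ bad if $j\in\mathcal A$ and $\|E_j\|_2>\eta\lambda_j$, or if $j\notin\mathcal A$ and $\|E_j\|_2>(1-\eta)\lambda_j$. The expected number of bad indices is at most $Csp^{-c}$. By Markov's inequality and the bound $\max_j\|E_j\|_2\le C\lambda$, the bad rows have total Frobenius norm at most $Cp^{-c}\lambda\sqrt s$ with high probability, for a smaller $c$.

The objective at $B_*+H\Gamma^{1/2}$, minus its value at $B_*$, is $\frac12\langle H,\bar SH\rangle+\ell(H)$. Here $\ell(H)$ is $\langle E,H\rangle$ plus the change in the penalty. It is convex, and $\ell(0)=0$. By the Cauchy–Schwarz inequality,
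$$
\sum_{j\in\mathcal A}\lambda_j\|H_j\|_2\le\lambda(c_1s/\kappa)^{1/2}\|\Sigma^{1/2}H\|_F.
$$
The bounds on $E$ and on the weights therefore give
$$
\ell(H)\ge\frac\eta2\sum_{j=1}^p\lambda_j\|H_j\|_2-(1+3\eta)\lambda(c_1s/\kappa)^{1/2}\|\Sigma^{1/2}H\|_F. \tag{S.6}
$$

If the objective difference is nonpositive, then $\ell(H)\le0$, and so $\|H\|_{2,1}\le C\sqrt s\|H\|_F$. For such $H$, (S.5) gives $\langle H,\bar SH\rangle\ge(1-C\rho)c_1\|\Sigma^{1/2}H\|_F^2$. With (S.6), this shows that the sublevel set is bounded, so a minimizer exists.

Compare a minimizer $H$ with $tH$, use $\ell(tH)\le t\ell(H)$, and let $t\uparrow1$. This gives $\langle H,\bar SH\rangle+\ell(H)\le0$. Hence
$$
(1-C\rho)\|\Sigma^{1/2}H\|_F\le(1+3\eta)\lambda\{s/(c_1\kappa)\}^{1/2},
$$
which is the first claim when $\eta$ and $\rho$ are small. For unit $v$, the vector $\widehat Bv$ has $\ell_2$ norm at most $C$ and $\ell_1$ norm at most $C\sqrt s$. The second claim follows from (S.5) and the first. ∎

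### S.4 Proof of Theorem 1

Let $\widehat B$ be computed from the first two folds, and suppose that $H=\widehat B-B_*$ has small norm. Rule (6) is the rule of Lemma 1 with
$$
A=(c_1/c_2)\widehat B,\qquad\theta_k=A^\top\widehat\mu_k,\qquad\Phi=A^\top\bar SA/c_1.
$$
Condition on the first two folds. Apply Lemma 2 and (S.3) to the fold-3 averages of $\chi$, $\chi A^\top(\bar X_k-\mu_k)$ and $A^\top SA$. Their biases are $O(p^{-1/2})$, and $m\rho^2\ge c\log p$. So for any fixed $\eta>0$, we may take $\zeta=\eta\rho$ with high probability. Choosing $\eta$ small, Lemma 1 gives
$$
R(\widehat\delta)-R^*\le\frac{c_1^2}{2c_2^2}\mathrm{tr}\{L_pH^\top(\Sigma-\Pi)H\}+C\|H\|_F^3+\alpha\rho^2. \tag{S.7}
$$

By part 1 of Lemma 2, condition (S.4) holds with $\Gamma=C_1I_d$ and $\gamma=1/2$ when $C_1$ is large. Lemma S.1 then gives $\|\widetilde B-B_*\|_F\le C\rho$ with high probability, and (S.7) completes the proof. ∎

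### S.5 Proof of Theorem 2

*Step 1: the noise matrix.* Lemma S.1 on fold 1, Hoeffding's inequality for $\widehat\tau_k$, and part 3 of Lemma 2 show that, with high probability,
$$
\|\widetilde B-B_*\|_F\le C\rho,\qquad\|\widehat V-V-\alpha I_d\|\le C'\epsilon_b+C\rho.
$$
In this proof $C'$ denotes constants that depend only on $(K,C_0)$. Take $b$ so large that $\epsilon_b$ is a sufficiently small multiple of $\alpha$. For large $m$ we then have
$$
\alpha I_d\preceq\widehat V\preceq V+2\alpha I_d,\qquad V+\epsilon_bI_d\preceq(1-\gamma)c_1\widehat V,
$$
with $\gamma=\alpha/C'$. Thus (S.4) holds for $\Gamma=\widehat V$. We condition on such an outcome of fold 1.

Define the nonnegative quadratic forms $q_\pm(H)=\mathrm{tr}\{H^\top(\Sigma\pm\Pi)H\widehat V^{-1}\}$. Since $bT_2\ge\{1-2\alpha-o(1)\}m$, Lemma S.1 gives, with high probability,
$$
q_-(\widehat B_{\rm gl}-B_*)\le2(1+C'\alpha)\rho^2/\kappa. \tag{S.8}
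$$

*Step 2: the total weight.* For large $m$, there is $A_*\in\mathcal N$ with $\|A_*-B_*\|_F\le(s/m)^{1/2}$. A volume bound gives
$$
\log|\mathcal N|\le\log\binom ps+sd\log\{1+2\bar\rho(m/s)^{1/2}\}\le s\log(p/s)+Cs\log\log p.
$$
Let $\mathrm E_t$ denote expectation given the batches before $t$. For $A\in\mathcal N$ we have $\|B_t-A\|_F\le2\bar\rho$, and Lemma 2 gives $\mathrm E_t|r_t(A)|^3\le C\|B_t-A\|_F^3$.

By the definition of $B_t$, $\sum_A\pi_t(A)r_t(A)=0$. Since $\psi(x)\le1+x+4|x|^3$, it follows that
$$
\mathrm E\sum_A\pi_{T_2+1}(A)\le|\mathcal N|\exp(Cm\bar\rho^3).
$$
Now $\bar\rho^3=o(\rho^2)$. By Markov's inequality, with probability at least $1-e^{-\alpha m\rho^2}$,
$$
\log\pi_{T_2+1}(A_*)\le\{1+\alpha+o(1)\}m\rho^2. \tag{S.9}
$$

*Step 3: the weight of $A_*$.* Write $H_t=B_t-A_*$ and $r_t=r_t(A_*)$. Use $S_tB_t-D_t=\Xi_t+S_t(B_t-B_*)$, Lemma 2, and (S.4) to obtain
$$
\begin{aligned}
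\mathrm E_tr_t&\ge\tfrac12bc_1\{q_+(H_t)+q_-(H_t)\}-C(s/m)^{1/2}\|H_t\|_F,\\
\mathrm E_tr_t^2&\le(1-\gamma)bc_1q_+(H_t)+C\bar\rho\|H_t\|_F^2,\\
\mathrm E_t|r_t|^3&\le C\bar\rho\|H_t\|_F^2.
\end{aligned}
$$
For $\eta=\gamma/2$ and all real $x$,
$$
\psi(x)^{-\eta}\le1-\eta\{x-(1+\eta)x^2/2-16|x|^3\}.
$$
For $x\ge-1/2$ this is Taylor's theorem. As $x$ decreases below $-1/2$, the left side stays constant and the right side increases.

The conditional mean of the expression in braces, at $x=r_t$, is at least
$$
\tfrac12bc_1q_-(H_t)+\tfrac14\gamma bc_1q_+(H_t)-C\bar\rho\|H_t\|_F^2-C(s/m)^{1/2}\|H_t\|_F\ \ge\ \tfrac12bc_1q_-(H_t)-Cs/m.
$$
The last step uses $q_+(H_t)\ge c\|H_t\|_F^2$ and $\bar\rho\to0$. Hence
$$
\pi_{j+1}(A_*)^{-\eta}\exp\Big[\eta\sum_{t\le j}\{\tfrac12bc_1q_-(H_t)-Cs/m\}\Big]
$$
is a supermartingale in $j$ that starts at 1. With probability at least $1-e^{-\eta\alpha m\rho^2}$, its final value is at most $e^{\eta\alpha m\rho^2}$. Together with (S.9) and $s=o(m\rho^2)$, this gives
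$$
\tfrac12bc_1\sum_tq_-(H_t)\le\{1+2\alpha+o(1)\}m\rho^2.
$$
The form $q_-$ is convex, and $\|A_*-B_*\|_F=o(\rho)$. So with high probability,
$$
q_-(\widehat B_{\rm ag}-B_*)\le2(1+C'\alpha)\rho^2. \tag{S.10}
$$

*Step 4: conclusion.* For both estimators, $H=\widehat B-B_*$ satisfies $\|H\|_F\le2\bar\rho$. The cubic term in (S.7) is therefore $o(\rho^2)$. Since $L_p-L\to0$ and $\widehat V\preceq V+2\alpha I_d$,
$$
\mathrm{tr}\{L_pH^\top(\Sigma-\Pi)H\}\le\{\Lambda+2\alpha\|L\|+o(1)\}\,q_-(H).
$$
Insert (S.10) and (S.8) in (S.7). The two excess rates are at most $(\Lambda+C'\alpha)\rho^2$ and $(\Lambda/\kappa+C'\alpha)\rho^2$, where we used $\kappa\ge C_0^{-2}$. Taking $\alpha\le\epsilon/C'$ completes the proof. ∎

### S.6 Proofs of Theorem 3 and Corollary 1

*Step 1: a least favorable family.* Take $0<\epsilon<1$. Choose a unit vector $v$ with $Lv=\Lambda V^{-1}v$, and put $\omega=V^{-1}v$. Set
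$$
s'=s-d,\qquad q=\lfloor p/s\rfloor,\qquad h^2=\frac{2(1-\epsilon)\Lambda s'\log q}{m\,v^\top Lv}=O(\rho^2).
$$
Let $N=(G-h^2vv^\top)^{1/2}$ and $\widetilde\nu_k=Ne_k=\nu_k+O(h^2)$. Define
$$
\beta=-\frac mnN^{-1}G\omega,\qquad\xi_1=-\frac{m\mathbf 1^\top\omega}{n_1\mathcal I},\qquad\xi_k=\frac{m\,e_k^\top\omega}{n_k\mathcal I}\quad(k\ge2).
$$
These coefficients are bounded. Indeed, $\Lambda\ge\varphi_{\min}(L)\|V\|$ gives $\|\omega\|_2\le C/\|V\|$, while $\|V\|\ge cm/n$ and $\|V\|\ge m/(n_k\mathcal I)$ for all $k$.

Select $s'$ disjoint groups of $q$ coordinates in $\mathbb R^{p-d}$. Draw a unit vector $u$ by placing $1/\sqrt{s'}$ at one uniformly chosen coordinate of each group, independently across groups. In class $k$, let $X=(y,x')\in\mathbb R^d\times\mathbb R^{p-d}$ with
$$
y=\widetilde\nu_k+\sigma Z,\qquad x'=hu(\xi_k+\sigma\beta^\top Z)+\sigma Z'.
$$
Here $\sigma\sim F$ and the standard normal vectors $Z,Z'$ are independent.

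The map $(y,x')\mapsto(y,x'-hu\beta^\top y)$ makes the scatter matrix the identity. It sends the class centers to $(\widetilde\nu_k,hv_ku)$, where $v_k=\xi_k-\beta^\top\widetilde\nu_k$. By (3),
$$
v_k-v_1=e_k^\top V\omega=e_k^\top v.
$$
It follows that $M^\top\Sigma^{-1}M=N^2+h^2vv^\top=G$. The last $p-d$ rows of $B$ form $huv^\top$, so (C2) holds.

We also have $\|\Sigma-I_p\|=O(h)$, $\mathrm{tr}\,\Sigma=p+h^2\|\beta\|_2^2$, and $\sum_kn_k\xi_k=0$. A translation of $y$ and a rescaling of $X$, both free of $u$, give $\sum_kn_k\mu_k=0$ and $\mathrm{tr}\,\Sigma=p$. They place the family in $\mathcal P$ without changing the classification problem, and we omit them below.

*Step 2: posterior draws are nearly orthogonal.* Reveal all the $\sigma_i$. The law of $(\sigma_i,y_i)$ does not involve $u$. Given these variables, a sufficient statistic for $u$ has law $N(h\mathcal J^{1/2}u,I)$, where
$$
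\mathcal J=\sum_i(\xi_{Y_i}/\sigma_i+\beta^\top Z_i)^2.
$$
Apply the law of large numbers within each class, noting that $\xi_k=0$ if $\mathcal I=\infty$. This gives
$$
\mathcal J=\{1+o_P(1)\}\,m\,\omega^\top V\omega=\{1+o_P(1)\}\,m\,v^\top Lv/\Lambda.
$$
In each group, the signal coordinate thus has squared mean $\{2(1-\epsilon)+o_P(1)\}\log q$. The best guess of its position is the largest coordinate. This guess succeeds with probability tending to zero, because the maximum of $q-1$ standard normal variables is $\{1+o_P(1)\}\sqrt{2\log q}$.

Let $u_1,u_2,\dots$ be independent draws from the posterior of $u$. The pair $(u_1,u_2)$ has the law of $(u,u_1)$, and $u_1$ is one way of guessing the positions. Hence $\mathrm Eu_1^\top u_2\to0$. Since $u_1^\top u_2\ge0$, it tends to zero in probability.

*Step 3: one rule cannot serve many orthogonal directions.* Let $\mathcal E_u(\delta)$ be the excess balanced rate of $\delta$ under $u$. Fix an integer $r$. We claim that, for any sequence of rules $\delta$ and of unit vectors $u_1,\dots,u_r$ whose pairwise inner products tend to zero,
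$$
\liminf\frac{r^{-1}\sum_{j=1}^r\mathcal E_{u_j}(\delta)}{h^2v^\top Lv/2}\ge1-\frac1r. \tag{S.11}
$$
By passing to subsequences, we may assume that $v$ converges.

The class with the largest density given $\sigma$ is the same for every $\sigma$. So $\mathcal E_u(\delta)$ is the average over $F$ of the excess given $\sigma$. Put $x'=\sigma z$. With respect to Lebesgue measure in $y$ and standard normal measure in $z$, class $k$ has density
$$
f_k^u(y,z)=\phi_\sigma(y-\widetilde\nu_k)\exp\Big\{\frac{h(v_k+\beta^\top y)u^\top z}\sigma-\frac{h^2(v_k+\beta^\top y)^2}{2\sigma^2}\Big\}.
$$
The excess given $\sigma$ is $K^{-1}$ times the integral of the nonnegative regret $\max_lf_l^u-f_\delta^u$.

For each $k<l$, retain only the points $y=y_0+ht(\nu_k-\nu_l)/\Delta_{kl}$, with $y_0$ in a compact subset of the relative interior of $\mathcal F_{kl}$. Restrict $t$, $\log\sigma$ and $(u_j^\top z)_{j\le r}$ to compact sets as well. For small $h$, the regions for different pairs are disjoint. Uniformly on such a region,
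$$
\log(f_k^{u_j}/f_l^{u_j})=h\sigma^{-2}(\Delta_{kl}t+\zeta_j)+O(h^2),\qquad\zeta_j=\sigma(v_k-v_l)u_j^\top z.
$$
Both densities tend to $\phi_\sigma(y_0-\nu_k)$, and those of the other classes have strictly smaller limits. Whatever label $\delta$ chooses, its regret averaged over $j$ is therefore at least
$$
h\sigma^{-2}\phi_\sigma(y_0-\nu_k)\Big[\min\Big\{\frac1r\sum_j(\Delta_{kl}t+\zeta_j)_+,\ \frac1r\sum_j(\Delta_{kl}t+\zeta_j)_-\Big\}+o(1)\Big].
$$

The change of variables from $y$ to $(y_0,t)$ has Jacobian $h$, and $(u_j^\top z)_{j\le r}$ converges in law to $N(0,I_r)$. Divide by $h^2$, pass to the limit, and then enlarge the compact sets by monotone convergence.

Let $\bar\zeta$ be the mean of the $\zeta_j$. Splitting the integral at $t=-\bar\zeta/\Delta_{kl}$ shows that the minimum integrates over $t\in\mathbb R$ to $\sum_j(\zeta_j-\bar\zeta)^2/(2r\Delta_{kl})$. Under the limiting normal law, this has mean $(1-1/r)\sigma^2(v_k-v_l)^2/(2\Delta_{kl})$. Integrating over $y_0$ and $\sigma$ and summing over pairs gives (S.11), by (2).

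*Step 4: conclusion.* Suppose that, along a subsequence, some classifiers satisfy
$$
\mathcal E_u(\widehat\delta)\le(1-\epsilon)h^2v^\top Lv/2
$$
with probability at least $c>0$ under the joint law of $u$ and the data. Any auxiliary randomization is counted as data. Fix $r>1/\epsilon$. By Jensen's inequality, this bound holds at all of $r$ independent posterior draws with probability at least $c^r$. By Step 2, we can select realizations for which it holds and the pairwise inner products tend to zero. This contradicts (S.11).

Thus, uniformly over classifiers, with probability tending to one under this joint law,
$$
\mathcal E_u(\widehat\delta)>(1-\epsilon)^2\Lambda s'\log q/m.
$$
Since $\log q\sim\log(p/s)$ and $\epsilon$ is arbitrary, Theorem 3 follows.

Under the assumptions of Corollary 1, $\|V\|$ is bounded away from zero, and hence so is $\Lambda$. Also $(s-d)/s\to1$. The two limits follow from Theorems 3 and 2. ∎
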